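# The Price of Transparency in Recursive Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Panigrahy and Wang summarize the computation of a modular deep network by a linear sketch that is assembled bottom-up. Their "transparent" matrices let a query name some ancestors of an object and skip the others, at a cost exponential in the depth $h$. We determine how much of this cost is necessary. The least dimension of a recursive linear sketch that answers such queries to constant accuracy is $2^{\tilde\Theta(h^{1/3})}$. We give a sketch of dimension $2^{O(h^{1/3})}$, independent of the number of modules. We also show that dimension $2^{\Omega((h/\log h)^{1/3})}$ is required for every distribution of matrices and every decoder, even with exact real arithmetic. The lower bound follows from a general lifting theorem, which bounds the dimension of any recursive sketch from below in terms of the approximate degree of the query.

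## 1 Introduction

Suppose that a network has watched a street all afternoon. It assembled edges into spokes, spokes into wheels, wheels into bicycles, and bicycles into traffic. In the evening we ask how much of its attention went to spokes that were part of the traffic. This question fixes two levels of the hierarchy and leaves the others open. Tomorrow's question may fix different levels, and the summary must be written before either question is known.

Ghazi, Panigrahy and Wang [GPW19] proposed a memory for this situation. Each object multiplies the sketches of its inputs by random matrices and adds the results. To allow levels to be skipped, they use *transparent* matrices $(I+R)/2$. The $R$ half serves queries that mention the level, and the $I$ half serves queries that do not. Each such matrix halves the signal. Their error bounds therefore carry a factor $2^{3h}$, and their main theorems are stated for constant depth.

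Can a better choice of matrices, or a better decoder, make the cost polynomial in the depth? There is reason to hope so. For Euclidean distances, and hence for queries that name a complete path, recursive sketches of polynomial size exist [AKK+20, RR20]. Without recursion, linear $\ell_1$ samplers answer every question of the kind above in polynomial size [AKO11, JST11]. Without linearity, one can simply keep a few sampled paths.

We show that the answer is no, and we find the right exponent.

| Sketch and decoder | Dimension at constant accuracy |
|---|---|
| Transparent matrices, as analyzed in [GPW19] | $2^{O(h)}$ |
| Any linear sketch, inner-product decoder (mean-square error) | at least $2^{\Omega(\sqrt h)}$ |
| **Our recursive sketch** | $2^{O(h^{1/3})}$ |
| **Any recursive sketch, any decoder** | at least $2^{\Omega((h/\log h)^{1/3})}$ |

Our hard instances have $N=2^{O(h)}$ objects, so dimension $\mathrm{poly}(h,\log N)$ is ruled out as well.

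### 1.1 Consequences

**Sketch Repositories.** Linearity lets a repository average stored sketches and subtract old ones. Recursion lets it insert a stored sketch into a larger scene. A memory with both features must pay a superpolynomial price for queries with wildcards.

**Vector Symbolic Architectures.** Tensor product and holographic representations [Smo90, Pla95] bind a filler to a role by a linear map and superpose by addition. The lower bound covers every scheme of this form, whatever procedure is used to read the final vector.

**Nonlinear Readout.** The decoders of [GPW19] take an inner product with a query vector. The second and third rows of the table show that nonlinear decoding saves a superpolynomial factor.

### 1.2 Techniques

Our sketch makes transparency sparse. Each of its parts applies the identity at all but $O(h^{2/3})$ levels and samples paths on the levels that remain. A polynomial approximation of the AND function combines the parts.

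For the lower bound, we hide a signal in Cauchy noise and split each linear measurement into large and small entries. Recursion forces a large entry to build up over many intervals of levels. Freezing random intervals at every scale removes the effect of such entries. We control the small entries by an $L_p$ inequality with $p$ close to one, which shows that they see only the low-degree part of the signal. A dual polynomial makes that part vanish.

### 1.3 Related Work

The rows of a recursive sketch are tensor trains. Their Euclidean theory is well developed [AKK+20, RR20, CDF26], but the indicator of a query with many wildcards has exponentially large Euclidean norm. Structured $\ell_1$ sketches begin with Indyk and McGregor [IM08]. Li, Woodruff and Yasuda [LWY21] estimate the $\ell_1$ norm of a tensor by a Kronecker sketch, and Swartworth and Woodruff [SW24] construct sampling sketches for two and three modes. Meyer, Swartworth and Woodruff [MSW25] prove lower bounds for Kronecker measurements under a conditioning assumption. We know of no earlier superpolynomial lower bound for wildcard queries that allows arbitrary decoders.

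Several of our ingredients are borrowed. Answering conjunction queries through approximating polynomials is standard in private data release [TUV12], and approximations of low weight are studied in [HV22]. Our path sampler combines the rescaling idea of precision sampling [AKO11] with Knuth's estimator for sums over trees [Knu75].

Planting a dual polynomial on random coordinates comes from Sherstov's pattern matrix method [She11]. Extracting Fourier levels by a Cauchy integral follows Pisier [Pis82]. Gaussian masking is a standard tool against linear sketches [ANPW13], and Cauchy inputs appear as hard instances in [LWY21].

### 1.4 Organization

Section 2 defines the model and Section 3 states the results. Section 4 develops the sketch through two prototypes, and Section 5 outlines the lower bound. The appendices contain complete proofs.

## 2 Preliminaries

### 2.1 Records of a Modular Network

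Unfold the communication graph of a network into a tree of depth $h$. Give each edge a label in $[k]$ that identifies a module and an input position. A leaf is then a path $y\in[k]^h$, and a node $v$ is a prefix of a path.

A **record** is a vector $x\in\mathbb R^{[k]^h}$ with $x\ge0$ and $\|x\|_1\le1$. The basic example assigns each leaf its effective weight, the product of the importance weights on its path. Every probability distribution on paths arises this way. Requiring $\|x\|_1=1$ would change our dimensions by at most one, since one coordinate can store the total weight.

**Definition 1.** A *recursive sketch* of dimension $d$ consists of random matrices $R_{i,a}\in\mathbb R^{d\times d}$, for $i\in[h]$ and $a\in[k]$. Their joint distribution is arbitrary but does not depend on the record. A leaf $y$ has sketch $s(y)=x_ye_1$, and a node $v$ at depth $i-1$ has sketch

$$s(v)=\sum_{a\in[k]}R_{i,a}\,s(va).$$

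The overall sketch is the sketch of the root.

The mechanism of [GPW19] has this form when the attributes of each module are held fixed. Take $s(v)$ to be the input subsketch of $v$ times its effective weight, and add a coordinate for that weight.

### 2.2 Additional Notation

Logarithms are to base two, $h\ge2$, $0<\epsilon\le1/6$, and $L=\log(1/\epsilon)$. When $k=2$ the labels are $0$ and $1$, and $\chi_a(y)=(-1)^{a\cdot y}$.

For a function $f$ on paths, $f_v$ denotes the restriction $y'\mapsto f(vy')$. We write $\|f\|_{(p)}$ for the $p$-th root of the *average* of $|f|^p$. The norm $\|\cdot\|_1$ and the inner product are ordinary sums.

The approximate degree $\deg_\eta(g)$ is the least degree of a real polynomial within $\eta$ of $g$ at every point.

## 3 Overview of Results

### 3.1 Desiderata

A sketch *answers* a family of queries $\phi$ with accuracy $\epsilon$ if some decoder has the following guarantee. For each record $x$ and each query $\phi$, it returns $\langle\phi,x\rangle\pm\epsilon$ with probability at least $2/3$. The decoder is any measurable function of the overall sketch, the query, and the random choices behind the matrices.

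**Context Queries.** A context prescribes the labels at some set of levels. Its query $\phi$ is the indicator of the matching paths, so the answer is their total weight.

These queries express the summary statistics and attribute recovery of [GPW19], including the partial contexts discussed in their proof notes. Their attributes lie in $[0,1]$, so weight times any one attribute is again a record. If a single object of known weight $w$ matches the context, we recover that attribute to within $\epsilon/w$. Using one sketch per attribute and per depth handles all objects.

### 3.2 Guarantees

**Theorem 1 (The Price of Transparency).** Fix $\epsilon\in(0,1/6]$. For every $k\ge2$, the least dimension $d^\star$ of a recursive sketch that answers all context queries with accuracy $\epsilon$ satisfies

$$2^{\Omega((h/\log h)^{1/3})}\le d^\star\le2^{O(h^{1/3})}.$$

The constants do not depend on $k$. The decoder for the upper bound runs in time $2^{O(h^{1/3})}$.

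The lower bound is a case of a general principle. For $g:\{0,1\}^q\to[0,1]$ with $1\le q\le h$, a **$g$-query** chooses levels $i_1<\dots<i_q$ and bits $\rho_1,\dots,\rho_q$, and sets

$$\phi(y)=g(y_{i_1}\oplus\rho_1,\dots,y_{i_q}\oplus\rho_q).$$

**Theorem 2 (Lifting).** There is an absolute constant $c>0$ such that every recursive sketch that answers all $g$-queries with accuracy $\epsilon$ satisfies

$$\log\frac{dh}{\epsilon}\ \ge\ c\,\min\left\{\deg_{2\epsilon}(g),\ \frac{h}{q\log h}\right\}.$$

Claim 1 below gives a sketch of dimension $(h+1)^{\deg_\epsilon(g)}$. Thus, once $h\ge q^2\log h$, approximate degree determines $\log(dh/\epsilon)$ for every nonconstant Boolean $g$ and constant $\epsilon$, up to a factor $O(\log h)$.

We also obtain the dependence on the accuracy and on the length of the context.

**Theorem 3 (Trade-off).** Let $k=2$ and $1\le t\le h$. Let $d^\star$ be the least dimension of a recursive sketch that answers, with accuracy $\epsilon$, all contexts prescribing at most $t$ levels. For absolute constants $c,C>0$,

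$$c\min\left\{\sqrt{tL},\ \Big(\frac{hL}{\log h}\Big)^{1/3}\right\}\le\log\frac{d^\star h}{\epsilon}\le C\Big(L+\min\big\{\sqrt{tL}\,\log h,\ (hL)^{1/3}\big\}\Big).$$

## 4 The Road to the Cube Root

We begin with binary labels. Two different prototypes each reach dimension about $2^{\sqrt h}$, and the final sketch runs one inside the other.

**Prototype A: Low-Degree Statistics.** A character $\chi_a$ can be measured recursively in one dimension. The first prototype measures all characters of low degree.

**Claim 1.** For every $D\ge0$, there is a deterministic recursive sketch of dimension at most $(h+1)^D$ that answers, with accuracy $\epsilon$, every query $\phi$ with $\deg_\epsilon(\phi)\le D$.

At constant accuracy, a context has approximate degree $O(\sqrt h)$. Known bounds for set disjointness show that no inner-product decoder does much better.

**Claim 2.** Suppose that a linear sketch of dimension $d$ answers each context query by an inner product with a vector that does not depend on the record. If the root-mean-square error is always at most $1/6$, then $d\ge2^{\Omega(\sqrt h)}$.

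**Prototype B: Sampling Paths.** Group the levels into $\sqrt h$ blocks, which gives a tree with fan-in $n=2^{\sqrt h}$. Every node picks a random favorite child and multiplies the weight below that child by $n$. In expectation this at most doubles the total weight per block. A small random automaton picks the favorites, which keeps the sketch recursive.

The decoder walks down the tree. It keeps every child that looks heavy, and it lets the favorite stand in for the light children.

**Claim 3.** For $0<\delta<1/2$, there is a recursive sketch of dimension $(2^{\sqrt h}/\delta)^{O(1)}$ with the following guarantee. For each record $x$ and each $\phi:\{0,1\}^h\to[-1,1]$, the decoder returns $\langle\phi,x\rangle\pm\delta$ with probability at least $1-\delta$. It uses $(2^{\sqrt h}/\delta)^{O(1)}$ operations and evaluations of $\phi$.

**Last Step: Sparse Transparency.** Split the levels into $q$ groups. A path matches a context exactly when it matches within every group. This AND has an approximating polynomial of degree $O(\sqrt q)$ whose coefficients have total size $2^{O(\sqrt q)}$. So $2^{O(\sqrt q)}$ random monomials suffice to estimate it, and they can be drawn before the query is known.

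Each monomial involves only $O(h/\sqrt q)$ levels. We run Prototype B on those levels and use the identity elsewhere. The logarithm of the dimension is

$$O\Big(\sqrt q+\sqrt{h/\sqrt q}\Big),$$

which is $O(h^{1/3})$ at $q=h^{2/3}$. Hashing the labels extends the sketch to every $k$.

## 5 Lower Bounds via Approximate Degree

Claim 2 gives an exponent larger than the true one, so its rank argument cannot extend to general decoders. We instead construct two inputs that have different answers but almost identically distributed sketches.

### 5.1 The Hard Distribution

Fix a sketch of dimension $d$ and a large absolute constant $C_0$. Set

$$T=\Big\lceil\log\frac{C_0dh}{\epsilon}\Big\rceil,\qquad \alpha=\frac1{3000\log h},\qquad J=2T\big(1+\lceil20T/\alpha\rceil\big),$$

$$p=1+\frac TJ,\qquad \kappa=\frac{p-1}8=\Theta\Big(\frac1{T\log h}\Big).$$

Since $T=O(\log(dh/\epsilon))$, Theorem 2 follows if we derive a contradiction from

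$$\deg_{2\epsilon}(g)\ge30T\qquad\text{and}\qquad\kappa h\ge10^4q.\tag{1}$$

Assume (1). Linear programming duality gives $\psi:\{0,1\}^q\to\mathbb R$ with $\|\psi\|_1=1$ and $\langle\psi,g\rangle>2\epsilon$ that is orthogonal to all polynomials of degree less than $30T$.

Let $\mathcal I$ consist of the $2h-1$ intervals obtained by recursively halving $[h]$ down to singletons. Each level lies in at most $3\log h$ of them. We draw a signal $\xi$ as follows.

1. *Freeze* each interval of $\mathcal I$ independently with probability $\alpha$.
2. Independently, make each level outside the frozen intervals *free* with probability $1/2$, *special* with probability $\kappa$, and neither otherwise. Let $F$ be the set of free levels.
3. Draw a uniform path $\rho\in\{0,1\}^h$.
4. If fewer than $q$ levels are special, set $\xi=0$. Otherwise let $K$ be the first $q$ special levels, and set

$$\xi_y=\begin{cases}2^{-|F|}\,\psi\big((y\oplus\rho)_K\big)&\text{if $y$ agrees with $\rho$ outside $F\cup K$,}\\0&\text{otherwise.}\end{cases}$$

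When $\xi\ne0$, the $g$-query $\phi(y)=g((y\oplus\rho)_K)$ detects the signal:

$$\|\xi\|_1=1,\qquad\sum_y\xi_y=0,\qquad\langle\phi,\xi\rangle>2\epsilon.\tag{2}$$

### 5.2 Proof Outline

The central lemma says that a recursive measurement barely responds to this signal.

**Lemma 1 (Weak Response).** Fix the matrices of a recursive sketch of dimension $d$. Suppose that $\langle f,\cdot\rangle$ is a linear combination of the coordinates of the overall sketch and that $\|f\|_{(1)}\le1$. Then

$$\Pr_\xi\big[\,|\langle f,\xi\rangle|>2^{-10T}\big]\le2^{-T}.$$

The frozen intervals handle the entries of $f$ above $2^J$. This is the only step that uses recursion. The free and special levels handle the remaining entries.

Independent Cauchy noise, by contrast, moves every measurement by an amount proportional to $\|f\|_{(1)}$. Noise of very small total weight therefore hides the sign of $\xi$ from the whole sketch. Appendix D gives the details.

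## 6 Conclusion

A linear memory that composes recursively and supports partial contexts needs dimension $2^{\tilde\Theta(h^{1/3})}$, and this dimension suffices. A factor $(\log h)^{1/3}$ remains between the two exponents. It arises because the hard distribution freezes intervals at $\log h$ scales, and we do not know which bound is closer to the truth.

---

## Appendix A: Technical Machinery

### A.1 Width

Let $\mathcal F$ be a set of functions on paths. Define

$$V_i=\operatorname{span}\{f_v:f\in\mathcal F,\ v\in[k]^i\},\qquad0\le i\le h.$$

The *width* of $\mathcal F$ is $\max_i\dim V_i$. The width of a union is at most the sum of the widths. A single character has width one.

**Lemma 2.** The coordinate functionals of a recursive sketch of dimension $d$ have width at most $d$. Conversely, if $\mathcal F$ has width at most $d$, then some recursive sketch of dimension $d$ determines $\langle f,x\rangle$ for all $f\in\mathcal F$.

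*Proof.* A coordinate functional has the form $f(y)=u^{\mathsf T}R_{1,y_1}\cdots R_{h,y_h}e_1$. Fixing the first $i$ labels leaves a function $u'^{\mathsf T}R_{i+1,y_{i+1}}\cdots R_{h,y_h}e_1$ with $u'\in\mathbb R^d$. These functions form a space of dimension at most $d$.

For the converse, choose a spanning list of length $d$ for each $V_i$ with $i<h$, and use the list $(1,0,\dots,0)$ at depth $h$. For a node $v$ at depth $i$, let $s(v)$ consist of the inner products of $x_v$ with the $i$-th list. If $f\in V_i$, then $\langle f,x_v\rangle=\sum_a\langle f_a,x_{va}\rangle$ and $f_a\in V_{i+1}$. Expanding $f_a$ in the next list gives the matrices. ∎

### A.2 Known Facts

**Approximating AND** [BCWZ99, dW08]. For $2^{-q}\le\eta\le1/3$, the indicator of a point of $\{0,1\}^q$ has $\deg_\eta=\Theta(\sqrt{q\log(1/\eta)})$.

**Point queries** [NN93]. For $0<\gamma<1$, one can efficiently construct a multiset $\mathcal A\subseteq\{0,1\}^h$ of size $\mathrm{poly}(h/\gamma)$ with $|\operatorname{avg}_{a\in\mathcal A}\chi_a(y)|\le\gamma$ for all $y\ne0$. Hence, for every vector $u$ and every $y$,

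$$\tilde u(y):=\operatorname{avg}_{a\in\mathcal A}\chi_a(y)\langle\chi_a,u\rangle\quad\text{satisfies}\quad|\tilde u(y)-u(y)|\le\gamma\|u\|_1.\tag{3}$$

**Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors in which every coefficient of a vector is bounded in absolute value by the norm of that vector.

**The two-point inequality** [Bon70]. For $1\le p\le2$ and $u,v\ge0$,

$$\Big(\frac{u^p+v^p}2\Big)^{2/p}\ge\Big(\frac{u+v}2\Big)^2+(p-1)\Big(\frac{u-v}2\Big)^2.$$

### A.3 Two Inequalities

**Lemma 3.** Let $1<p\le2$ and $a\in\mathbb C$. For $b\in\mathbb C$, put $\Phi(b)=\frac12(|a+b|^p+|a-b|^p)-|a|^p$. Then $\Phi(b)\ge0$, and $\Phi(\lambda b)\le\frac4{p-1}\Phi(b)$ whenever $|\lambda|=2$.

*Proof.* The function $\varphi(r)=(|a|^2+r)^{p/2}-|a|^p$ is increasing and concave on $r\ge0$, with $\varphi(0)=0$. Apply the two-point inequality to $u=|a+b|$ and $v=|a-b|$. Since $|u-v|\le2|b|$, its right side is

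$$\frac{u^2+v^2}2-(2-p)\Big(\frac{u-v}2\Big)^2\ge|a|^2+(p-1)|b|^2.$$

Thus $\Phi(b)\ge\varphi((p-1)|b|^2)\ge0$. The power mean inequality and concavity give

$$\Phi(\lambda b)\le\varphi(4|b|^2)\le\frac4{p-1}\,\varphi\big((p-1)|b|^2\big).\qquad∎$$

**Lemma 4.** Let $1\le D\le q$. Suppose that a univariate polynomial of degree at most $D$ has absolute value at most $2$ on $\{-1+2i/q:0\le i\le q\}$. Then the absolute values of its coefficients sum to at most $2(4e)^D$.

*Proof.* Interpolate at $D+1$ of these points with common spacing $2\lfloor q/D\rfloor/q\ge1/D$. The numerator of the $i$-th Lagrange polynomial has absolute coefficient sum at most $2^D$. Its denominator has absolute value at least $i!(D-i)!\,D^{-D}$. Summing over $i$ gives the bound $2\cdot4^DD^D/D!\le2(4e)^D$. ∎

## Appendix B: Proofs for the Prototypes

### B.1 Proofs for Prototype A

*Proof of Claim 1.* Measure the at most $(h+1)^D$ characters of degree at most $D$. By Lemma 2 this is a recursive sketch. It determines $\langle P,x\rangle$ for every polynomial $P$ of degree at most $D$. If $P$ is within $\epsilon$ of $\phi$, then $|\langle P-\phi,x\rangle|\le\epsilon$. ∎

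*Proof of Claim 2.* Consider records with unit weight on a single leaf, and contexts that prescribe only zeros. The correct answers form the $0/1$ set disjointness matrix on $[h]$. The estimates form a random matrix $M$ of rank at most $d$, and $\mathbb EM$ is entrywise within $1/6$ of the correct answers.

For unit vectors $u,v$, the trace norm of the entrywise product satisfies

$$\|(\mathbb EM)\circ uv^{\mathsf T}\|_{\rm tr}\le\sqrt d\;\mathbb E\|M\circ uv^{\mathsf T}\|_F\le\tfrac76\sqrt d.$$

For any matrix entrywise within $1/6$ of disjointness, the maximum of this trace norm over $u,v$ is $2^{\Omega(\sqrt h)}$ [Raz03, She11]. ∎

### B.2 Proof for Prototype B

*Proof of Claim 3.* Pad the paths with zeros so that $h=b^2$ for an integer $b$. Restricting measurements to padded paths does not increase their width. Read each path as $b$ blocks of $b$ bits. In this proof, nodes and depths refer to the resulting tree of depth $b$ and fan-in $n=2^b$. Let $w(v)$ be the total weight below $v$. Set

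$$U=\frac{3(b+1)n}\delta,\quad\tau=\frac{\delta^3}{36bn},\quad A=1+\frac{bU}\tau,\quad B=\Big\lceil\frac{3bA^2}\delta\Big\rceil,\quad\gamma=\frac{\min\{\tau,\delta/(2A)\}}U.$$

All these numbers and their reciprocals are at most $\mathrm{poly}(n/\delta)$.

**The automaton.** For $0\le i<b$, draw independent uniformly random tables $F_i:[B]\to[n]$ and $H_i:[B]\times[n]\to[B]$. The root has state $1$. If a node at depth $i$ has state $\sigma$, its favorite is child $F_i(\sigma)$, and its child $a$ has state $H_i(\sigma,a)$.

Let $W(v)$ be $n$ raised to the number of favorite edges on the path to $v$. Given the earlier tables, each edge contributes a factor of mean $2-1/n$. Hence $\mathbb EW(v)\le2^b=n$.

**The measurements.** For $i<b$, define $u_i(va)=W(v)w(va)$ on the nodes at depth $i+1$. Define $u_b(y)=W(y)x_y$ on the leaves. Store the measurements needed for (3) for each of $u_0,\dots,u_b$.

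As a functional of $x$, each measurement is a character times the value of $W$ at an ancestor of fixed depth. Its restriction to a bit prefix of a given length is determined, up to a scalar, by the current state and the bits read in the current block. So it has width at most $Bn$, and Lemma 2 gives the claimed dimension.

By Markov's inequality, all $\|u_i\|_1$ are at most $U$ except with probability $\delta/3$.

**The decoder.** The decoder assigns multipliers $\omega$ to nodes, starting with $\omega(\text{root})=1$. A node is *active* if its multiplier is nonzero. A child $va$ of an active node at depth $i$ is *safe* if $\tilde u_i(va)>2\tau$. Set

$$\omega(va)=\begin{cases}\omega(v)&\text{if $va$ is safe,}\\ n\,\omega(v)&\text{if $va$ is not safe and is the favorite of $v$,}\\0&\text{otherwise.}\end{cases}$$

By induction, $\omega\le W$. The output is

$$\sum_{y\text{ active leaf}}\phi(y)\,\frac{\omega(y)}{W(y)}\,\tilde u_b(y).$$

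Suppose that $\|u_i\|_1\le U$, so that $\tilde u_i$ has error at most $\tau$. Then at most $U/\tau$ children are safe at this step. Every other child of an active node satisfies

$$\omega(v)w(va)\le u_i(va)\le3\tau.\tag{4}$$

Each active node has at most one active child that is not safe. So, while the norm bounds hold, each depth has at most $A$ active nodes. The decoder may abort if it finds more, which bounds its running time. We analyze the process without aborting.

**The error.** Let

$$Z_i=\sum_{v\text{ at depth }i}\omega(v)\langle\phi_v,x_v\rangle.$$

The tables with index less than $i$ determine $u_i$, the multipliers and states at depth $i$, and which children are safe. Given these tables, $\omega(va)$ has mean $\omega(v)$. Thus $Z_i$ is a martingale with $Z_0=\langle\phi,x\rangle$, and $\mathbb E\omega(v)=1$ for every $v$.

Stop the martingale at the first $i$ at which $\|u_i\|_1>U$ or two active nodes at depth $i$ share a state. Before this time, active nodes choose their favorites independently. By (4), the conditional variance of a step is at most

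$$\sum_{v\text{ active}}\frac1n\sum_{va\text{ not safe}}\big(n\,\omega(v)w(va)\big)^2\le3n\tau\sum_v\omega(v)w(v).$$

The right side has expectation at most $3n\tau$. So the stopped martingale has variance at most $3bn\tau=\delta^3/12$. It ends within $\delta/2$ of $Z_0$ except with probability $\delta/3$.

Suppose that the process has not stopped by depth $i$. The at most $A$ active nodes at depth $i+1$ are chosen without looking at $H_i$, and their states are distinct entries of that table. Two of these states coincide with probability at most $A^2/B$. Hence the probability of stopping because of a shared state is at most $bA^2/B\le\delta/3$.

Outside these three failure events, the process never stops and $|Z_b-Z_0|\le\delta/2$. The output differs from $Z_b$ by at most $A\gamma U\le\delta/2$. ∎

## Appendix C: Proofs for the Final Sketch

**Lemma 5.** For $k=2$, there is a recursive sketch that answers every context query with error at most $3\epsilon$, with probability at least $0.8$. Its dimension and decoding time are $2^{O(L+(hL)^{1/3})}$.

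*Proof.* If $L\ge\sqrt h$, apply Claim 3 with $\delta=\epsilon$. Otherwise put $\Lambda=(hL)^{1/3}\ge L$ and $q=\lceil\Lambda^2/L\rceil$, so that $L\le q\le h$. Split the levels into $q$ groups, each of size at most $2h/q\le2\Lambda$.

Given a context $\phi$, let $z_j(y)=1$ if $y$ matches it within group $j$, and let $z_j(y)=-1$ otherwise. Take an $\epsilon$-approximation of AND on $q$ variables and average it over all permutations of the variables. This gives a univariate polynomial $P(u)=\sum_{\ell=0}^D\beta_\ell u^\ell$, independent of the context, with $1\le D\le q$ and $D=O(\sqrt{qL})=O(\Lambda)$. For every $y$,

$$\Big|P\Big(\frac1q\sum_jz_j(y)\Big)-\phi(y)\Big|\le\epsilon.$$

By Lemma 4, $\sum_\ell|\beta_\ell|\le\Gamma:=2(4e)^D$.

For a tuple $\mathbf j\in[q]^D$, define

$$\phi_{\mathbf j}(y)=\sum_{\ell=0}^D\beta_\ell\,z_{j_1}(y)\cdots z_{j_\ell}(y).$$

This function is bounded by $\Gamma$ in absolute value. Its mean over uniform $\mathbf j$ is $P(\frac1q\sum_jz_j(y))$. It depends only on the $O(\Lambda^2)$ levels in groups $j_1,\dots,j_D$.

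Draw $r=\lceil10\Gamma^2/\epsilon^2\rceil$ independent uniform tuples. For each tuple, use the sketch of Claim 3 with $\delta=1/(10r)$ on its levels, and use identity matrices on all other levels. This sketches the marginal of $x$ on the chosen levels, which is again a record. Concatenating the $r$ sketches gives dimension $2^{O(\Lambda)}$.

Apply the decoders to the functions $\phi_{\mathbf j}/\Gamma$. With probability at least $0.9$, all $r$ values $\langle\phi_{\mathbf j},x\rangle$ are recovered to within $\Gamma\delta\le\epsilon$. By Chebyshev's inequality, with probability at least $0.9$ the average of these values is within $\epsilon$ of its mean. That mean is within $\epsilon$ of $\langle\phi,x\rangle$. ∎

*Upper bound in Theorem 3.* Lemma 5 with $\epsilon/3$ in place of $\epsilon$ gives the second term of the minimum. A context on at most $t$ levels has approximate degree $O(\sqrt{tL})$, by the AND bound when it prescribes at least $L$ levels and by its exact polynomial otherwise. Claim 1 then gives the first term. ∎

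*Upper bound in Theorem 1.* Let $b=\lceil\log(10/\epsilon)\rceil$. At each level, map the labels to independent uniform strings in $\{0,1\}^b$. Apply Lemma 5 to the resulting binary record of depth $bh$. The matrix of an original label is a product of $b$ matrices, so this is a recursive sketch over $[k]$.

A matching path still matches after hashing. Any other path matches with probability at most $2^{-b}$. By Markov's inequality, hashing changes the answer by at most $\epsilon$ with probability at least $0.9$. The total error is at most $4\epsilon$ with probability at least $0.7$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## Appendix D: Proofs for the Lower Bound

We use the parameters and the signal of Section 5.1, and we assume (1) throughout D.1 and D.2.

Each level lies in a frozen interval with probability at most $10^{-3}$. So at least $h/2$ levels lie outside the frozen intervals, except with probability $0.002$. In that case the number of special levels is binomial with mean at least $5000q$. By Chebyshev's inequality, it is less than $q$ with probability at most $0.001$. Therefore

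$$\Pr[\xi=0]\le0.003.\tag{5}$$

Also, for every outcome of steps 1 and 2 and every path $y$,

$$\mathbb E_\rho|\xi_y|\le2^{-h}.\tag{6}$$

### D.1 Proof of the Weak Response Lemma

Let $V_0,\dots,V_h$ be the spaces of Appendix A.1 for the coordinates of the sketch. Each has dimension at most $d$, and $f\in V_0$. Call a path $y$ *heavy* if $|f(y)|>2^J$. Write $f=f^{\rm hv}+f^{\rm lt}$, where $f^{\rm hv}$ keeps exactly the heavy entries.

**Heavy paths have many steep intervals.** For a heavy path $y$, let

$$G_i(y)=\|f_{y_1\cdots y_i}\|_{(1)}.$$

These numbers are positive, with $G_0\le1$, $G_h>2^J$ and $G_{i+1}\le2G_i$. Call an interval $\{i+1,\dots,i'\}\in\mathcal I$ *steep for $y$* if $G_{i'}(y)>2^{2T}G_i(y)$. No singleton is steep.

Start from $[h]$ and keep halving steep intervals. This ends in a partition of $[h]$ into intervals that are not steep. Their ratios multiply to more than $2^J$, so there are at least $J/(2T)$ of them. The number of intervals that were halved is one less than the number of parts. Hence every heavy path has at least $20T/\alpha$ steep intervals in $\mathcal I$.

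**The signal avoids frozen steep intervals.** Fix $I=\{i+1,\dots,i'\}\in\mathcal I$. Choose an Auerbach basis $e^1,e^2,\dots$ of $V_i$ for the norm $\|\cdot\|_{(1)}$. Every $e\in V_i$ satisfies

$$\|e_{\rho_I}\|_{(1)}\le\|e\|_{(1)}\sum_l\|(e^l)_{\rho_I}\|_{(1)}.\tag{7}$$

Over uniform $\rho$, the sum in (7) has expectation $\dim V_i\le d$. Let $\mathcal B$ be the event that it exceeds $2^{2T}$ for some $I\in\mathcal I$. Then

$$\Pr[\mathcal B]\le2hd\,2^{-2T}\le2^{-T-1}.$$

If $\xi_y\ne0$ and $I$ is frozen, then $y_I=\rho_I$. Outside $\mathcal B$, inequality (7) with $e=f_{y_1\cdots y_i}$ shows that $I$ is not steep for $y$. Consequently, outside $\mathcal B$,

$$|\langle f^{\rm hv},\xi\rangle|\le Y:=\sum_{y\text{ heavy}}|f(y)|\,|\xi_y|\cdot\mathbf 1[\text{no interval steep for $y$ is frozen}].$$

Steepness depends only on $f$ and $y$, and intervals are frozen independently. By (6),

$$\mathbb EY\le\|f\|_{(1)}(1-\alpha)^{20T/\alpha}\le e^{-20T}.\tag{8}$$

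**Light entries see little of high degree.** Since $|f^{\rm lt}|\le2^J$,

$$\|f^{\rm lt}\|_{(p)}^p\le2^{J(p-1)}\|f\|_{(1)}\le2^T.$$

For $\lambda\in\mathbb C$, set $\mu_i=0$ on free levels, $\mu_i=\lambda$ on special levels, and $\mu_i=1$ on all other levels. Let $M_\lambda$ be the linear operator with $M_\lambda\chi_a=\big(\prod_{i:a_i=1}\mu_i\big)\chi_a$. We claim that

$$\mathbb E\|M_\lambda f^{\rm lt}\|_{(p)}^p\le2^T\qquad\text{whenever }|\lambda|=2.\tag{9}$$

Condition on the frozen intervals, and apply the operator one level at a time. Frozen levels do nothing. At any other level $i$, each pair of values $a\pm b$ on paths that differ only at $i$ becomes $a\pm\mu_ib$. The multiplier $\mu_i$ is independent of the earlier ones. By Lemma 3 and the choice of $\kappa$,

$$\mathbb E\,\frac{|a+\mu_ib|^p+|a-\mu_ib|^p}2=|a|^p+\kappa\,\Phi(\lambda b)+\big(\tfrac12-\kappa\big)\Phi(b)\le|a|^p+\Phi(b).$$

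The right side is the value before the step. Averaging over pairs and iterating proves (9).

Expand $M_\lambda f^{\rm lt}=\sum_\ell\lambda^\ell P_\ell$, where $P_\ell$ collects the characters with no free level and exactly $\ell$ special levels. The function $P_\ell$ is the average of $\lambda^{-\ell}M_\lambda f^{\rm lt}$ over the circle $|\lambda|=2$. So (9) and Jensen's inequality give

$$\mathbb E\|P_\ell\|_{(1)}\le2^{T-\ell}.$$

The operator $M_1$ averages over the free levels. Thus, when $\xi\ne0$,

$$\langle f^{\rm lt},\xi\rangle=\sum_\ell\ \sum_{u\in\{0,1\}^K}\psi(u)\,P_\ell(\rho\oplus u),$$

where $u$ is extended by zeros outside $K$. As a function of $u$, $P_\ell(\rho\oplus u)$ has degree at most $\ell$. The terms with $\ell<30T$ therefore vanish. Since $\rho\oplus u$ is uniform and $\|\psi\|_1=1$,

$$\mathbb E|\langle f^{\rm lt},\xi\rangle|\le\sum_{\ell\ge30T}2^{T-\ell}=2^{1-29T}.\tag{10}$$

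Combining (8), (10) and Markov's inequality,

$$\Pr\big[|\langle f,\xi\rangle|>2^{-10T}\big]\le2^{-T-1}+2^{10T}\big(e^{-20T}+2^{1-29T}\big)\le2^{-T}.\qquad∎$$

### D.2 Proof of the Lifting Theorem

Let $m=400d$. Draw vectors $z_1,\dots,z_m\in\mathbb R^{\{0,1\}^h}$ whose entries are standard Cauchy variables divided by $2^h$. Draw standard Gaussians $\zeta_1,\dots,\zeta_m$ and a uniform sign $\sigma$. All these variables, the signal and the sketch are independent. With absolute values taken entrywise, define

$$\nu=2^{-8T}\sum_{l=1}^m\big(m|z_l|+\zeta_lz_l\big),\qquad x=\frac{|\xi|+\sigma\xi+\nu}{1+\epsilon/2}.$$

An observer receives the overall sketch of $x$ and every random choice except $\sigma$ and the $\zeta_l$. We show that the decoder would let this observer guess $\sigma$ more reliably than is possible.

**The decoder reveals $\sigma$.** By Chebyshev's inequality, all $|\zeta_l|$ are at most $m$ except with probability $1/m\le0.0025$. In that case $\nu\ge0$.

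A standard Cauchy variable $Z$ satisfies $\Pr[|Z|>s]\le1/s$ and $\mathbb E[|Z|\mathbf 1_{|Z|\le s}]=O(\log s)$ for $s\ge2$. Truncate at $s=10^3m2^h$ and apply Markov's inequality. Except with probability $0.002$,

$$\sum_l\|z_l\|_1=O\big(m(h+\log m)\big).$$

On these two events, $\|\nu\|_1=O(d^3h\,2^{-8T})\le\epsilon/2$, provided that $C_0$ is large enough.

Together with (5), this shows that with probability at least $0.99$ we have $\xi\ne0$, $\nu\ge0$ and $\|\nu\|_1\le\epsilon/2$. By (2), the vector $|\xi|+\sigma\xi$ is then nonnegative with total weight one, so $x$ is a record. Moreover,

$$(1+\epsilon/2)\langle\phi,x\rangle-\langle\phi,|\xi|\rangle=\sigma\langle\phi,\xi\rangle+\langle\phi,\nu\rangle.$$

The right side has sign $\sigma$ and absolute value greater than $3\epsilon/2>(1+\epsilon/2)\epsilon$. An answer to $\phi$ with error at most $\epsilon$ therefore determines $\sigma$. Since the input is independent of the sketch, the observer succeeds with probability at least $0.99\cdot\frac23=0.66$.

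**The sketch hides $\sigma$.** Fix any outcome of the random choices of the sketch, and let $V_0$ be the span of its coordinate functionals. Define a quadratic form on $V_0$ by

$$Q(f)=\sum_{l=1}^m\langle f,z_l\rangle^2.$$

We first show that, with probability at least $0.99$,

$$Q(f)\ge\|f\|_{(1)}^2\qquad\text{for all }f\in V_0.\tag{11}$$

Draw one more noise vector $z_{m+1}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the subspace $\{(\langle f,z_l\rangle)_{l\le m+1}:f\in V_0\}$. Its diagonal entries are nonnegative and identically distributed, and they sum to at most $d$. Hence $\Pr[\Pi_{m+1,m+1}>1/2]\le2d/(m+1)$.

Suppose that (11) fails for some $f$. The variable $\langle f,z_{m+1}\rangle$ is Cauchy with scale $\|f\|_{(1)}$, so its square exceeds $Q(f)$ with conditional probability at least $1/2$. When it does, the subspace contains a vector with more than half of its squared length in the last coordinate, which forces $\Pi_{m+1,m+1}>1/2$. So (11) fails with probability at most $4d/(m+1)\le0.01$.

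Assume (11), and choose a basis $f^1,f^2,\dots$ of $V_0$ that is orthonormal for $Q$. This basis does not depend on $\xi$, and $\|f^i\|_{(1)}\le1$ for every $i$. By Lemma 1, with probability at least $1-d2^{-T}\ge0.99$,

$$|\langle f^i,\xi\rangle|\le2^{-10T}\qquad\text{for all }i.$$

Condition on such values of the $z_l$ and of the choices behind $\xi$. The overall sketch is determined by the vector

$$\Big(2^{8T}(1+\epsilon/2)\,\langle f^i,x\rangle\Big)_i.$$

Given $\sigma$, this vector is Gaussian with identity covariance. Its means for $\sigma=1$ and $\sigma=-1$ are at distance at most $2\sqrt d\,2^{-2T}\le0.01$. The two distributions are therefore within $0.01$ in total variation.

Allowing for the two events of probability at most $0.01$ that we excluded, no observer guesses $\sigma$ with probability above $0.53$. This contradicts the previous part. Hence (1) is false, and Theorem 2 follows. ∎

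### D.3 Lower Bounds for Context Queries

*Lower bound in Theorem 3.* Let

$$\Delta=\min\Big\{\sqrt{tL},\ \Big(\frac{hL}{\log h}\Big)^{1/3}\Big\},\qquad q=\lfloor\Delta^2/L\rfloor\le t.$$

If $q<L$, then $\Delta\le\sqrt{(q+1)L}\le2L\le2\log(dh/\epsilon)$, and we are done.

Otherwise let $g$ be the indicator of the all-zeros string on $q$ bits. Every $g$-query is a context on at most $t$ levels. Since $2^{-q}\le2\epsilon\le1/3$, we have $\deg_{2\epsilon}(g)=\Omega(\sqrt{qL})=\Omega(\Delta)$. Also,

$$\frac h{q\log h}\ge\frac{hL}{\Delta^2\log h}\ge\Delta.$$

Theorem 2 gives $\log(dh/\epsilon)=\Omega(\Delta)$. ∎

*Lower bound in Theorem 1.* Restrict the sketch to two labels and apply Theorem 3 with $t=h$. For fixed $\epsilon$, the term $\log(h/\epsilon)$ is of lower order. ∎
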